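# Markov chain Monte Carlo attains the weak recovery threshold for active modules in bounded-degree small-world networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** An active module is a connected subnetwork whose genes have unusually small $p$-values. Alexeev et al. proposed to score genes by the frequency with which a Metropolis–Hastings chain on connected subnetworks visits them. Sampling connected subgraphs is intractable in general, and it has been unclear what a run of polynomial length can achieve.

**Results:** We consider the beta-uniform model with a uniformly random connected module of known, growing order and known signal strength. We prove that the unmodified chain attains the information-theoretic threshold for weak recovery on every sequence of networks with bounded degree and logarithmic diameter. If any estimator finds a constant fraction of the module in expectation, then at any fixed stronger signal so does the chain, in polynomially many steps and from any start. This holds although the mixing time on such networks can be exponential. For bounded degree and arbitrary diameter $D$, $e^{O(D)}$ steps suffice, and $e^{\Omega(D)}$ steps can be necessary.

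**Conclusions:** In this setting weak recovery has no statistical–computational gap, and the simplest local sampler reaches the threshold. The proof rests on an exchange inequality: a long run either has nearly optimal free energy or overlaps a posterior sample.

**Keywords:** Active module, Markov chain Monte Carlo, Soft classification, Weak recovery, Small-world network

## Background

A common way to interpret gene-level data is to look for a connected part of an interaction network in which the signal is concentrated. Ideker et al. [1] introduced such active modules, and Dittrich et al. [2] reduced their identification to the maximum-weight connected subgraph problem. Alexeev et al. [3] asked instead for the posterior probability that each vertex lies in the module. They estimated it by Markov chain Monte Carlo (MCMC) and observed accurate rankings. Their theoretical justification was ergodicity, which gives no bound on the length of a run.

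A general mixing bound is not to be expected. Read-McFarland and Štefankovič [4] showed that connected subgraphs of a given order cannot be sampled efficiently unless NP = RP. Efficient samplers for all bounded-degree graphs are known in a subcritical regime, where the subgraphs are small [4, 5]. On the statistical side, detection thresholds for paths and clusters have been studied mainly on trees and lattices [6, 7], and convex relaxations are known to be minimax optimal on low-dimensional lattices [8]. These results do not concern MCMC.

In other planted problems, Metropolis chains can fail even where simple algorithms succeed [9, 10]. Liu et al. [11] introduced locally stationary distributions to analyze chains that have not mixed. They proved weak recovery in spiked matrix and block models at a sufficiently large signal and a raised temperature. Rajaraman and Wu [12] reached the threshold of the spiked Wigner model, conditionally on a mixing conjecture.

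Here we show that the chain of [3], run on the posterior itself, reaches the weak recovery threshold on every network of bounded degree and logarithmic diameter. The network need not be random, symmetric or tree-like. The threshold depends on the network, and the proof never computes it: it compares the chain directly with the posterior.

### The model and the recovery problem

Throughout, $G=(V,E)$ is a connected graph with $n$ vertices, diameter $D$ and maximum degree at most $\Delta$, where $\Delta\ge3$. A vertex set is *connected* if it induces a connected subgraph, and $\operatorname{nei}(S)$ is the set of vertices at distance one from $S$. Fix $2\le k<n$. The connected sets of order $k$ are called *states*, and $\Omega$ is the set of all states.

Unless stated otherwise, the module $M$ is uniform on $\Omega$, as in [3]. Given $M$, the $p$-values $w_v$ are independent. They have density $ax^{a-1}$ on $[0,1]$ for $v\in M$ and are uniform otherwise. Here $0<a<1$, and a smaller $a$ means a stronger signal. Put

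$$h_v=(1-a)\log(1/w_v),\qquad h(S)=\sum_{v\in S}h_v,\qquad L(S)=a^{|S|}e^{h(S)}.$$

The posterior is $\pi(S)\propto e^{h(S)}$, and its marginals are $p_v=\Pr(v\in M\mid w)$.

**Problem 1** (Weak recovery). *Given $G,k,a$ and $w$, find scores $x_v\in[0,1]$ with $\sum_vx_v\le k$ whose* overlap *$\frac1k\mathbb E\sum_{v\in M}x_v$ stays bounded away from zero as $k\to\infty$.*

The exact marginals have overlap

$$\theta(a)=\frac1k\,\mathbb E\sum_vp_v^2 .$$

Any scores have overlap $\frac1k\mathbb E\sum_vx_vp_v\le\sqrt{\theta(a)}$, by the Cauchy–Schwarz inequality. So Problem 1 is solvable with unlimited computation exactly when $\liminf\theta(a)>0$.

### The chain and its guarantees

We study Algorithm 1 of [3]. From a state $S$, it draws $u\in S$ and $v\in\operatorname{nei}(S)$ uniformly and forms $S'=(S\setminus\{u\})\cup\{v\}$. If $S'$ is connected, it moves there with probability

$$\min\left\{1,\ e^{h_v-h_u}\,\frac{|\operatorname{nei}(S)|}{|\operatorname{nei}(S')|}\right\}.$$

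Otherwise it stays at $S$. The start $S_0$ is drawn from an arbitrary distribution, which may depend on $w$. The output $\hat p_v$ is the fraction of $S_0,\dots,S_{N-1}$ that contain $v$, and $q$ denotes the overlap of $\hat p$.

For graphs of bounded degree and large $k$ we prove the following.

1. If weak recovery is possible at a parameter $b$, the chain achieves it at every $a<b$ within $e^{O(D)}$ steps (Theorem 2).
2. At a sufficiently strong constant signal, the chain weakly recovers every connected module of order at least $C\log n$, also within $e^{O(D)}$ steps (Theorem 3).
3. Under the hypothesis of item 1, holding out part of each $p$-value yields a constant fraction of the module at any prescribed false discovery rate (FDR) (Theorem 4).
4. The exponential dependence on $D$ is necessary, and mixing can be exponentially slow even when $D=O(\log n)$ (Theorem 5).

## Methods

### Free energy and local stability

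In this subsection and the next, the scores $h_v\ge0$ are arbitrary fixed numbers. We assume only that they are *$W$-tame* for some $W\ge1$:

$$h(U)\le W(|U|+D)\quad\text{for every connected }U .$$

Implied constants depend only on $\Delta$ and $W$. With $H$ denoting Shannon entropy, the *free energy* of a distribution $\rho$ on $\Omega$ is

$$F(\rho)=H(\rho)+\mathbb E_{R\sim\rho}\,h(R).$$

It satisfies $F(\pi)-F(\rho)=\mathrm{KL}(\rho\,\|\,\pi)$.

Let $\bar\nu$ be the law of $S_t$ for $t$ uniform in $\{0,\dots,N-1\}$. It is convenient to work with

$$\nu=(1-1/N)\,\bar\nu+\pi/N,\qquad f=\nu/\pi .$$

Fix $\delta$ such that $1/\delta$ is an integer and $1/\delta\ge7\Delta$. Put $\ell=3D\delta^{-6}$.

**Definition 1.** A *swap* turns a state into another state by replacing one vertex. A state $S'$ is *close* to $S$ if it can be reached from $S$ by swaps that involve only vertices of one connected set $U$ with $|U|\le\ell$. A state $S$ is *stable* if $f(S')\ge f(S)/4$ for every $S'$ close to $S$.

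The first lemma combines local stationarity [11] with path comparison [13].

**Lemma 1.** *There is $C=C(\Delta,W)$ such that the following holds for $N\ge e^{C\ell}$.*

*(i) The unstable states have $\nu$-probability at most $1/n$.*

*(ii) If $S\sim\nu$ and a random state $S'\sim\nu'$ is always close to $S$, then $F(\nu')\le F(\nu)+3$.*

*Proof.* See Section S2 in Appendix. □

### The exchange inequality

The main idea is to cut $S$ and an independent state $R$ into blocks much larger than $D$, and to replace a block of $S$ by a block of $R$. A few shortest paths restore connectivity at a cost that is small compared with a block. This resembles the interchange argument for submodular maximization [14]. Here, however, the exchange must transfer entropy as well as score, which requires a partition that carries no extra information about the removed block.

In the next two lemmas, $k\ge D\delta^{-6}$ and $r=\lfloor\delta^5k/D\rfloor$. The states $S\sim\nu$ and $R\sim\rho$ are independent, and $\rho$ is arbitrary.

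**Lemma 2.** *There is a random state $S'$, always close to $S$, whose law $\nu'$ satisfies*

$$r\big(F(\nu')-F(\nu)\big)\ge F(\rho)-F(\nu)-\mathbb Eh(S\cap R)-O(\delta k)-O\!\left(\log\tfrac1\delta\right)\mathbb E\big|R\cap(S\cup\operatorname{nei}(S))\big| .$$

*Proof.* See Section S3 in Appendix. □

**Lemma 3.** *For $N$ as in Lemma 1, $\ \mathbb E|R\cap\operatorname{nei}(S)|=O\big(\mathbb E|R\cap S|+\delta^5k\big)$.*

*Proof.* See Section S4 in Appendix. □

**Theorem 1** (Exchange inequality). *There is $C=C(\Delta,W)$ with the following property. Let $h\ge0$ be $W$-tame, $0<\delta\le1/2$ and $N\ge\exp(CD\delta^{-6})$. For every start and every distribution $\rho$ on $\Omega$,*

$$F(\rho)-F(\bar\nu)\le C(\delta k+1)+C\log(1/\delta)\,\mathbb E|S\cap R|+\mathbb Eh(S\cap R),$$

*where $S\sim\bar\nu$ and $R\sim\rho$ are independent.*

*Proof.* Replacing $\delta$ by $1/\lceil7\Delta/\delta\rceil$ changes only the constant, so we may assume that $\delta$ is as above. We first prove the inequality for $\nu$.

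If $k\ge D\delta^{-6}$, the left side in Lemma 2 is at most $3r\le3\delta k$ by Lemma 1. Lemma 3 then gives the claim. If $k<D\delta^{-6}$, any two states are close, by fact (F4) in Section S1. Lemma 1 with $S'=R$ then gives $F(\rho)\le F(\nu)+3$.

Finally, $0\le F\le3Wn$, so

$$F(\nu)\le(1-1/N)F(\bar\nu)+F(\pi)/N+\log2\le F(\bar\nu)+O(1).$$

Replacing $\nu$ by $\bar\nu$ changes the two expectations by $O(n/N)$, which contributes $O(1)$. □

For $\rho=\pi$, the left side is $\mathrm{KL}(\bar\nu\,\|\,\pi)$. Thus the chain can remain far from the posterior only if it already shares many vertices with a posterior sample.

### Splitting the $p$-values

The following is the self-decomposability of the exponential distribution [15], used in the spirit of data fission [16].

**Lemma 4.** *Let $a<b<1$ and $s=(1-b)/(1-a)$. Using independent uniform variables $\xi_v$ on $[0,1]$, define*

$$w'_v=\max\{w_v^{1/s},\ \xi_v^{1/(1-s)}\},\qquad z_v=w_v/(w'_v)^s .$$

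*Given $M$, all the variables $w'_v,z_v$ are independent, and $w'$ follows the model with parameter $b$. For $0<x<1$,*

$$\Pr(z_v\le x\mid M)=\begin{cases}(1-s)x^a/b,&v\in M,\\(1-s)x,&v\notin M.\end{cases}$$

*Proof.* Let $\lambda=a$ for $v\in M$ and $\lambda=1$ otherwise. The variables $X=-\frac1s\log w_v$ and $X'=-\frac1{1-s}\log\xi_v$ are exponential with rates $s\lambda$ and $1-s$. Their minimum $-\log w'_v$ has rate $s\lambda+1-s$, which is $b$ or $1$.

By memorylessness, $-\log z_v=s(X-\min\{X,X'\})$ is independent of the minimum. It is positive with probability $(1-s)/(s\lambda+1-s)$, and is then exponential with rate $\lambda$. □

## Results and discussion

### The chain attains the threshold

Let $\kappa(a)=1/a-1+\log a$, the divergence of the signal density from the uniform one. For any distribution of $M$ on $\Omega$, define

$$\Phi=k\kappa(a)+H(M\mid w)-\log|\Omega| .$$

The chain is always the one defined above, whatever the distribution of $M$.

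**Lemma 5.** *There is $C=C(\Delta,a)$ such that the following holds for every distribution of $M$ and every $0<\varphi\le1$. If $\Phi\ge\varphi k$, $k\ge C/\varphi$ and $N\ge\exp(CD\varphi^{-6})$, then $q\ge\varphi/(C\log(2/\varphi))$ from any start.*

*Proof.* See Section S5 in Appendix. □

**Theorem 2.** *Fix $\Delta$ and $0<a<b<1$. There is $C=C(\Delta,a,b)$ such that the following holds for every connected graph of maximum degree at most $\Delta$, with a uniformly random module. Suppose that*

$$\theta(b)\ge\varepsilon>0,\qquad k\ge C/\varepsilon,\qquad N\ge\exp(CD\varepsilon^{-6}).$$

*Then at parameter $a$, from any start, the chain has overlap*

$$q\ge\frac{\varepsilon}{C\log(2/\varepsilon)} .$$

*Proof.* Let $\mathbb P_a$ be the law of $(w,\xi)$ in the model, and $\mathbb P_0$ its law when all $p$-values are uniform. We have $\pi(M)=L(M)/\sum_SL(S)$ and $\mathbb E\log L(M)=k\kappa(a)$. Therefore

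$$\Phi=\mathbb E\log\Big(\frac1{|\Omega|}\sum_{S\in\Omega}L(S)\Big)=\mathrm{KL}(\mathbb P_a\,\|\,\mathbb P_0).$$

Split the $p$-values by Lemma 4, and let $p'_v=\Pr(v\in M\mid w')$. The event $z_v<1$ has probability $1-s$ outside the module and $1-s+\gamma$ inside it, where $\gamma=(1-s)(1/b-1)\in(0,1)$. Consider

$$\Psi=\sum_v\Big[4\gamma p'_v\big(\mathbf 1\{z_v<1\}-(1-s)\big)-2\gamma^2(p'_v)^2\Big].$$

Under $\mathbb P_0$, conditioning on $w'$ and applying Hoeffding's lemma gives $\mathbb E_0e^\Psi\le1$. Under $\mathbb P_a$,

$$\mathbb E\Psi=4\gamma^2\,\mathbb E\sum_{v\in M}p'_v-2\gamma^2\,\mathbb E\sum_v(p'_v)^2=2\gamma^2k\,\theta(b).$$

The variational formula for relative entropy gives $\Phi\ge\mathbb E\Psi-\log\mathbb E_0e^\Psi\ge2\gamma^2\varepsilon k$. Apply Lemma 5 with $\varphi=\gamma^2\varepsilon$. □

**Corollary 1.** *Consider any sequence of connected graphs of bounded degree with $D=O(\log n)$, and uniformly random modules of order $k\to\infty$. Let*

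$$a^*=\sup\{b\in(0,1):\liminf\theta(b)>0\},\qquad\sup\emptyset=0 .$$

*For $a>a^*$, no estimator achieves weak recovery. For $a<a^*$, there is a constant $C$ such that the chain achieves it from any start whenever $N\ge n^C$.*

*Proof.* For $a>a^*$, every overlap is at most $\sqrt{\theta(a)}$, whose lower limit is zero. For $a<a^*$, choose $b>a$ with $\liminf\theta(b)>0$ and apply Theorem 2. □

This guarantee carries over to the ranking by $\hat p$. If $q\ge q_0$, then at most $2k/q_0$ vertices have $\hat p_v\ge q_0/2$, and in expectation at least $q_0k/2$ of them lie in the module.

### Modules that are not uniformly random

**Theorem 3.** *Suppose that $\kappa(a)>\log(e\Delta)$. There is $C=C(\Delta,a)$ such that $q\ge1/C$ from any start whenever $k\ge C\log n$ and $N\ge e^{CD}$. This holds for every distribution of $M$ on $\Omega$, and in particular for every fixed module.*

*Proof.* By (F1) in Section S1, $|\Omega|\le n(e\Delta)^k$. Hence $\Phi\ge k(\kappa(a)-\log(e\Delta))-\log n$, and Lemma 5 applies. □

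In particular, $a^*>0$ whenever $k/\log n\to\infty$. Ranking by $p$-values alone fails at every fixed $a$ when $k\to\infty$ and $k=o(n)$. Indeed, with high probability the $k$ smallest $p$-values all lie below $4k/n$, and the expected fraction of the module that lies there is $(4k/n)^a\to0$.

### Control of the false discovery rate

FDR estimates computed from $\hat p$ need not be accurate before the chain has mixed. The following procedure does not rely on them. Fix $a<a'<b<1$ and a level $\alpha\in(0,1)$.

1. Split $w$ into $w'$ and $z$ by Lemma 4, with $a'$ in place of $b$.
2. Run the chain on $w'$ with parameter $a'$, from a start that depends only on $w'$. Let $S$ be its state at a uniformly random time below $N$.
3. Apply the Benjamini–Hochberg procedure [17] to $(z_v)_{v\in S}$. That is, report the vertices with the $j$ smallest values, for the largest $j$ with $z_{(j)}\le\alpha j/k$.

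**Theorem 4.** *For every graph, module and $N$, this procedure reports at most $k$ vertices and has FDR at most $\alpha$. Under the hypotheses of Theorem 2 for the pair $(a',b)$, and for large $k$, it reports at least $ck$ module vertices in expectation, where $c=c(\Delta,a,a',b,\alpha,\varepsilon)>0$.*

*Proof.* Given $M$ and $S$, the $z_v$ are independent, and $\Pr(z_v\le x)\le x$ for $v\notin M$. Under these conditions the Benjamini–Hochberg procedure has FDR at most $\alpha$ [17, 18].

Let $q_0$ be the bound from Theorem 2. With probability at least $q_0/2$ we have $|S\cap M|\ge q_0k/2$. Define $x$ by $x^{1-a}=\alpha q_0(1-s)/4$. On that event, the number of $v\in S\cap M$ with $z_v\le x$ is conditionally binomial, with mean at least $2kx/\alpha$.

For large $k$, Chebyshev's inequality shows that this number is at least $kx/\alpha$ with probability at least $1/2$. In that case all these vertices are reported. So $c=q_0x/(4\alpha)$ works. □

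### The roles of mixing and diameter

**Theorem 5.** *(a) There are $a_0<1$ and bounded-degree graphs with $D=O(\log n)$ and $k=\Theta(n)$ on which, for every $a\in(a_0,1)$, the mixing time is $e^{\Omega(n)}$ with probability tending to one.*

*(b) Fix $a$, and let $l=l(k)$ be an integer with $\log k\le l\le k/2$. There are bounded-degree graphs with $D=\Theta(l)$ on which $\liminf\theta(b)>0$ for every $b$, and yet $q\to0$ from a suitable start whenever $N\le e^{l/2}$.*

*Proof.* See Section S6 in Appendix. □

Part (a) shows that Corollary 1 cannot be derived from a mixing bound for this class of graphs. Part (b) shows that its diameter assumption cannot be relaxed to any bound that grows faster than $\log n$.

## Conclusion

For a uniformly random module in a network of bounded degree and logarithmic diameter, the chain of [3] achieves weak recovery in polynomial time at every signal strictly beyond the information-theoretic threshold. Short paths let the chain trade a piece of its current state for a piece anywhere else in the network. As a result, it cannot be trapped away from a recoverable module.

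The result has limits. The degree of the polynomial is large and depends on $\Delta$, the signal and the attainable overlap, so it does not explain the short runs that suffice in practice. We assume that $k$ and $a$ are known, and we do not treat hubs of unbounded degree. We also do not show that $\hat p_v$ approximates each $p_v$. Identifying the networks on which a polynomial run achieves this remains open.

## Appendix

### S1

We collect four elementary facts.

**(F1)** We have $n\le\Delta^{2D}$, so $\log n=O(D)$. Each vertex lies in at most $(e\Delta)^j$ connected sets of order $j$ [19]. A set with $j$ components can be made connected by adding at most $jD$ vertices.

**(F2)** *Let $\tau$ be a tree of maximum degree at most $\Delta$, and let $1\le x\le|\tau|$. There is a subtree $Q$ with $x\le|Q|\le\Delta x$ such that $\tau\setminus Q$ is connected or empty.*

Root $\tau$ at a leaf, and take a lowest vertex whose subtree has at least $x$ vertices. This subtree has at most $1+(\Delta-1)x$ vertices.

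**(F3)** *If states $S,S'$ both contain a nonempty connected set $K$, they are joined by swaps involving only $(S\cup S')\setminus K$.*

Use induction on $k-|K|$. Choose $v\in S'\setminus K$ adjacent to $K$. If $v\in S$, add it to $K$. Otherwise extend a spanning tree of $K$ to one of $S$, and swap a leaf outside $K$ for $v$. The new state contains $K\cup\{v\}$.

**(F4)** *If $2k+D\le\ell$, any two states are close.*

Let $U$ consist of the two states and a shortest path between them. Extend each edge of the path to a state inside $U$. This gives a sequence of states in which consecutive ones intersect. Apply (F3) with $K$ a single vertex.

### S2

We prove Lemma 1. Let $P$ be the transition matrix. For states $X,X'$ that differ by a swap,

$$\pi(X)P(X,X')=\min\left\{\frac{\pi(X)}{k|\operatorname{nei}(X)|},\frac{\pi(X')}{k|\operatorname{nei}(X')|}\right\}\ge\frac{\min\{\pi(X),\pi(X')\}}{n^2}.\tag{1}$$

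In particular, $P$ is reversible. Since $h(V)\le2Wn$, we have $1/N\le f\le e^{3Wn}$. So any two values of $\log f$ differ by at most $\Lambda=3Wn+\log N$.

If $\nu_t$ is the law of $S_t$, then $\nu-\nu P=(1-1/N)(\nu_0-\nu_N)/N$. Sum this identity against $\log f$. Reversibility and the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ give

$$\mathcal E:=\sum_{X,X'}\pi(X)P(X,X')\big(\sqrt{f(X)}-\sqrt{f(X')}\big)^2\le\frac{\Lambda}{2N}.$$

For each unstable $S$, choose a close state $S'$ with $f(S')<f(S)/4$, together with its set $U$ and a path of swaps without repeated states. The path has at most $2^\ell$ steps. Each of its states $X$ satisfies $\pi(X)\ge e^{-h(U)}\pi(S)\ge e^{-2W\ell}\pi(S)$. By the Cauchy–Schwarz inequality and (1),

$$\frac{\nu(S)}4\le\pi(S)\big(\sqrt{f(S)}-\sqrt{f(S')}\big)^2\le2^\ell n^2e^{2W\ell}\sum_{(X,X')}\pi(X)P(X,X')\big(\sqrt{f(X)}-\sqrt{f(X')}\big)^2,$$

where the sum runs over the steps of the path.

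The state $S$ is determined by $X$, $U$ and $S\cap U$. By (F1), a given step is therefore used by at most $\ell n(2e\Delta)^\ell$ states $S$. Summing over $S$ gives $\nu(\text{unstable})\le e^{O(\ell)}\mathcal E$. Since $\Lambda^2=O(n^2\sqrt N)$, a large enough $C$ ensures $\Lambda\,\nu(\text{unstable})\le1$. As $\Lambda\ge n$, this proves (i).

For (ii), note that $\mathrm{KL}(\nu'\|\pi)=\mathrm{KL}(\nu'\|\nu)+\mathbb E\log f(S')$. Hence

$$F(\nu')-F(\nu)\le\mathbb E\log\frac{f(S)}{f(S')}\le\log4+\Lambda\,\nu(\text{unstable})\le3 .\qquad\square$$

### S3

We prove Lemma 2. Put $m=k/r$ and $c=\delta^{-2}$. Then

$$r\ge1/\delta,\qquad D\le\delta^5m,\qquad 3m\le\ell .$$

A *block* is a vertex set with at most $c$ components whose order is between $(1-\delta)m$ and $(1+\delta)m$.

**Step 1: a canonical partition.** Every state can be partitioned into exactly $r$ blocks. To see this, apply (F2) repeatedly to a spanning tree. This cuts the state into connected pieces of order at most $\delta m$, all but at most one of which have order at least $\delta m/\Delta$. List the pieces, and end the $i$-th group when the total order first reaches $im$. Each group has order within $\delta m$ of $m$ and consists of at most $1+(1+\delta)\Delta/\delta\le c$ pieces.

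Assign distinct powers of two as prices to all blocks of $G$. If a set can be partitioned into $j$ blocks, call its unique cheapest such partition its *canonical $j$-partition*.

Deleting a block $B$ from the canonical $r$-partition of $S$ leaves the canonical $(r-1)$-partition of $S\setminus B$. Otherwise a cheaper partition of $S\setminus B$, together with $B$, would be a cheaper partition of $S$.

**Step 2: the entropy of a block.** Let $B_1,\dots,B_r$ be the canonical blocks of $S$ in uniformly random order. Put $B=B_r$ and $S_-=S\setminus B$.

By Step 1, given $S_-$ and $B$, the tuple $(B_1,\dots,B_{r-1})$ is a uniform ordering of a partition determined by $S_-$ alone. The tuple also determines $S_-$. Exchangeability and the chain rule, as in Han's inequality [20], now give

$$H(B\mid S_-)=H(B_r\mid B_1,\dots,B_{r-1})\le\frac{H(B_1,\dots,B_r)}r=\frac{H(S)+\log r!}r .$$

Independently, let $A$ be a uniformly random canonical block of $R$. By subadditivity, $H(A)\ge H(R)/r$. Since $S_-$ and $A$ are independent,

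$$H(S_-,A)\ge H(S)+\frac{H(R)-H(S)}r-\log r .\tag{2}$$

**Step 3: the entropy of the union.** Put $Z=S_-\cup A$ and $A^*=A\cap(S\cup\operatorname{nei}(S))$. We describe a record which, together with $Z$, determines $(S_-,A)$.

First list one root in each component of $A$. Then explore $A$ by breadth-first search from the roots, breaking ties in a fixed order, and write one symbol for each vertex $v$:

- if $v\notin A^*$, write a blank;
- if $v\in A^*$, write $\Delta+1$ bits stating whether $v\in S_-$ and which neighbors of $v$ lie in $A$.

Pad the sequence with blanks to length $\lfloor2m\rfloor$.

At a blank vertex, the neighbors in $A$ are exactly the neighbors in $Z$. So the search can be reproduced from $Z$ and the record. This recovers $A$ and $A\cap S_-$, and hence $S_-$.

Bound the entropy of each symbol by its cross-entropy against the distribution that gives the blank probability $1-\delta$ and every other symbol probability $\delta2^{-\Delta-1}$. We obtain

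$$\begin{aligned}H(S_-,A)-H(Z)&\le c\log(n+1)+2m\log\frac1{1-\delta}+\mathbb E|A^*|\log\frac{2^{\Delta+1}}\delta\\&=O(\delta m)+O\!\left(\log\tfrac1\delta\right)\mathbb E|A^*| .\end{aligned}\tag{3}$$

**Step 4: turning $Z$ into a state.** As a function of $S$, choose a spanning tree $\tau$ of $S$ that contains a spanning tree of each component of each canonical block. Fewer than $cr$ edges of $\tau$ join different blocks. Also as a function of $S$, use (F2) to choose a subtree $Q$ with $6\delta m\le|Q|\le6\Delta\delta m$ and $\tau\setminus Q$ connected.

Call the outcome *regular* if at most $c/\delta$ edges of $\tau$ leave $B$ and $|Q\cap B|\le|Q|/2$. Given $S$, these two quantities have means at most $2c$ and $\delta|Q|$. By Markov's inequality, the outcome is irregular with probability at most $4\delta$. In that case set $S'=S$.

In the regular case put $K=S\setminus(B\cup Q)$, which is nonempty. It has at most $c/\delta$ components. Indeed, either $B$ misses the tree $\tau\setminus Q$, or each component of $K$ has a $\tau$-edge to $B$.

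Let $J$ be the union of shortest paths in $G$ from one vertex of $Q$ to a vertex of each component of $K$, of $B$ and of $A$. Then

$$|J|\le1+(c/\delta+2c)D\le\delta m .$$

The set $K\cup A\cup J$ is connected, and

$$|K\cup A\cup J|\le k-(1-\delta)m-3\delta m+(1+\delta)m+\delta m=k .$$

Enlarge $J$ one vertex at a time inside the connected set $J\cup B\cup Q$, keeping it connected. Stop at the first set $J^+$ for which

$$S'=K\cup A\cup J^+$$

has exactly $k$ vertices. This must happen, because the union contains $S$ once all of $B\cup Q$ has been added. The set $S'$ is a state.

Each added vertex either lies in $A\cap S$ or increases the order of the union. The latter happens at most $k-|K\cup A|\le2\delta m+|Q|+|A\cap S|$ times. Hence

$$|J^+|\le O(\delta m)+2|A\cap S| .\tag{4}$$

**Step 5: $S'$ is close to $S$.** Only the regular case needs proof. The set $(S\setminus Q)\cup J$ is connected, and it has at most $k$ vertices because $|J|\le|Q|$. Extend it inside $S\cup J$ to a state $\tilde S$.

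The states $S$ and $\tilde S$ share the connected set $S\setminus Q$. The states $\tilde S$ and $S'$ share the connected set $K\cup J$. Two applications of (F3) join $S$ to $S'$ by swaps inside $U=A\cup B\cup Q\cup J$. This set is connected, and $|U|\le(2+3\delta+6\Delta\delta)m\le3m\le\ell$.

**Step 6: the cost of the repair.** The sets $S'$ and $Z$ agree outside a connected set $Y$. In the regular case take $Y=J^+\cup Q$. In the irregular case take a connected superset of $A\cup B$ of order at most $3m$, which exists by (F1). By (4),

$$\mathbb E|Y|=O(\delta m+\mathbb E|A\cap S|).$$

The set $Z$ is determined by $S'$, $Y$ and $Z\cap Y$. Given $|Y|=j$, the last two have at most $n(2e\Delta)^j$ possible values. Therefore

$$H(Z)-H(S')\le2\log n+\log(2e\Delta)\,\mathbb E|Y|=O(\delta m+\mathbb E|A^*|).\tag{5}$$

It remains to compare scores. In the regular case, $S'$ contains $K$ and $A\setminus S$. Since $h\ge0$,

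$$h(S')\ge h(S)-h(B)-h(Q)+h(A)-h(A\cap S).$$

In the irregular case this inequality fails by at most $h(A)\le W(|A|+cD)=O(m)$. Tameness also gives $h(Q)=O(\delta m)$. Averaging over the blocks,

$$\mathbb Eh(S')\ge\mathbb Eh(S)+\frac{\mathbb Eh(R)-\mathbb Eh(S)-\mathbb Eh(S\cap R)}r-O(\delta m).\tag{6}$$

Combine (2), (3), (5) and (6), and multiply by $r$. Since $\log r=O(D)$ and $r\,\mathbb E|A^*|=\mathbb E|R\cap(S\cup\operatorname{nei}(S))|$, the lemma follows. □

### S4

We prove Lemma 3. Fix a block $A$ and a large constant $\Gamma\ge2\Delta^2$. For a state $S$, put $j=\max\{|A\cap S|,D\}$. Call $S$ *exceptional* if $|A\cap\operatorname{nei}(S)|>\Gamma j$. This implies $k>\Delta j$ and $|A|>\Delta j$.

For each stable exceptional $S$, use (F2) to choose a connected $Q\subset S$ of order $t\in[j,\Delta j]$ with $S\setminus Q$ connected. At least $\Gamma j-\Delta t\ge\Gamma t/(2\Delta)$ vertices of $A\cap\operatorname{nei}(S)$ are adjacent to $S\setminus Q$. Replacing $Q$ by any $t$ of them gives a state $S'$. There are at least $(\Gamma/(2\Delta))^t$ such states.

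By (F1), $Q\cup A$ lies in a connected set of order at most $3m$. So each $S'$ is close to $S$ by (F3). Stability and tameness give

$$\nu(S')\ge\tfrac14e^{-h(Q)}\nu(S)\ge\tfrac14e^{-2Wt}\nu(S).$$

Conversely, fix $S'$ and $t$. The state $S$ is determined by $Q$ and by the set of added vertices. The latter is a subset of $A\cap S'$, which has at most $2t$ elements. So at most $n(e\Delta)^t4^t$ states $S$ lead to $S'$. Double counting gives

$$\nu(S\text{ is stable and exceptional},\ |Q|=t)\le4n\left(\frac{8e\Delta^2e^{2W}}\Gamma\right)^t .$$

Since $n\le\Delta^{2D}$, the sum over $t\ge D$ is at most $1/n$ for a suitable $\Gamma=\Gamma(\Delta,W)$. By Lemma 1(i), exceptional states then have probability at most $2/n$. Thus

$$\mathbb E|A\cap\operatorname{nei}(S)|\le\Gamma\big(\mathbb E|A\cap S|+D\big)+2 .$$

Condition on $R$, sum over its $r$ canonical blocks, and use $rD\le\delta^5k$. □

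### S5

We prove Lemma 5. Implied constants now depend on $\Delta$ and $a$.

Given $M$, the $h_v$ are independent, and each is stochastically dominated by an exponential variable of rate $a$. In particular, $\mathbb E[e^{ah_v/2}\mid M]\le2$. By (F1), the probability that $h$ is not $W$-tame is at most

$$\sum_{j\ge1}n(2e\Delta)^je^{-aW(j+D)/2}\le n^{-2}$$

for a suitable $W=W(\Delta,a)$.

Let $\rho$ be the conditional law of $M$ given $w$. Since $\mathbb Eh(M)=k(1/a-1)$,

$$\mathbb EF(\rho)=\Phi+\log|\Omega|-k\log a .\tag{7}$$

Let $S\sim\bar\nu$ be the state of the chain at a uniformly random time, so that $\mathbb E|S\cap M|=qk$. For fixed $(M,w)$, apply the Gibbs inequality $H(\bar\nu)+\mathbb E_{\bar\nu}g\le\log\sum_{X\in\Omega}e^{g(X)}$ to

$$g(X)=\log L(X\setminus M)\ge h(X)-h(X\cap M)+k\log a .$$

Given $M$, each $L(X\setminus M)$ has mean one. Jensen's inequality therefore yields

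$$\mathbb EF(\bar\nu)\le\log|\Omega|-k\log a+\mathbb Eh(S\cap M).\tag{8}$$

Given $w$, the sets $S$ and $M$ are independent with laws $\bar\nu$ and $\rho$. So for tame $h$, Theorem 1 applies with $R=M$. For other $h$ we use $F(\rho)-F(\bar\nu)\le n+h(V)$. By the Cauchy–Schwarz inequality, this case contributes $O(1)$ in expectation. Subtracting (8) from (7), we obtain

$$\Phi\le O\big(\delta k+1+qk\log(1/\delta)\big)+2\,\mathbb Eh(S\cap M)$$

for $\delta$ and $N$ as in Theorem 1.

With $x=a^{-1}\log(1/\delta)$,

$$\mathbb Eh(S\cap M)\le xqk+\mathbb E\sum_{v\in M}(h_v-x)_+\le xqk+\delta k/a .$$

Hence $\Phi\le C'(\delta k+1+qk\log(1/\delta))$ for some $C'=C'(\Delta,a)\ge1$. Take $\delta=\varphi/(4C')$. For $k\ge4C'/\varphi$, this gives

$$q\ge\frac{\varphi}{2C'\log(4C'/\varphi)} .\qquad\square$$

### S6

We prove Theorem 5, using two standard facts about expanders [21].

- For a large constant $d$ and all large $s$, there is a $d$-regular bipartite graph with sides of order $s$ in which any two sets of at least $s/4$ vertices on opposite sides span at least $s$ edges.
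- For every constant $\beta$, there are connected bounded-degree graphs with $O(k)$ vertices and diameter $O(\log k)$ in which every set of $j\le k$ vertices has at least $\beta j$ outside neighbors.

**Part (a).** Take a graph of the first kind with sides $V_0,V_1$, where $4$ divides $s$. Subdivide every edge once. Join $V_0\cup V_1$ by a matching to the $2s$ leaves of a balanced binary tree. Call the subdividing vertices and the tree vertices *terminals*. There are $t=(d+4)s-1$ of them.

For a large integer constant $\lambda$, attach $\lambda^2$ pendant vertices to each terminal. Put $k=t+s+\lambda s$. The graph has bounded degree, $n=\Theta(s)$ and $D=O(\log n)$.

The *core* of a state is its set of non-pendant vertices. There are at most $2^{(d+6)s}$ cores. For $i=0,1$, the core consisting of all terminals and $V_i$ belongs to $Z=\binom{\lambda^2t}{\lambda s}$ states.

Let $g(S)=|S\cap V_0|-|S\cap V_1|$, and suppose that $|g(S)|\le1$. If $S$ has fewer than $3s/2$ vertices in $V_0\cup V_1$, it misses at least $s/4$ on each side. By connectivity, for large $s$ it then misses at least $s$ terminals. So one of two cases holds.

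*Case 1: at least $s/4$ terminals are missing.* The number $j$ of pendant vertices in $S$ is between $(\lambda-1)s$ and $(\lambda+d+5)s$. The number of states with this core is at most

$$\Big(1-\frac s{4t}\Big)^j\binom{\lambda^2t}j\le e^{-(\lambda-1)s/(4d+16)}\,\big(\lambda(d+4)\big)^{(d+5)s}\,Z .$$

*Case 2: the core has at least $t+5s/4$ vertices.* Then $j\le\lambda s-s/4$, and the number of states with this core is at most $\binom{\lambda^2t}j\le\lambda^{-s/4}Z$.

For large $\lambda$, at most $e^{-2s}Z$ states therefore have $|g|\le1$. If $a$ is close enough to one, then $h(V)\le s$ with probability tending to one. On this event,

$$\pi(|g|\le1)\le e^{-s}\min\{\pi(g\ge2),\ \pi(g\le-2)\}.$$

Start from $\pi$ conditioned on the lighter of the two sets on the right. A swap changes $g$ by at most two, so the chain can leave this set only through $\{|g|\le1\}$. At each time it is there with probability at most $e^{-s}$. The mixing time is thus $\Omega(e^s)$.

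**Part (b).** Join graphs $G_1,G_2$ of the second kind, with expansion constants $\beta_1,\beta_2$, by a path with $l$ new vertices. First choose $\beta_2=2e^{1+2/a}$. Then let $\Delta_2$ bound the degrees outside $G_1$, and choose $\beta_1=4e\Delta_2$. We have $D=\Theta(l)$ and $n=O(k)$. So $\theta(b)\ge k/n$ is bounded away from zero for every $b$.

For any scores $h\ge0$, let $Z_j$ be the sum of $e^{h(X)}$ over the connected $j$-subsets $X$ of $G_i$. Counting extensions by one vertex gives

$$Z_{j+1}\ge\frac{\beta_ij}{j+1}Z_j\ge\frac{\beta_i}2Z_j\qquad(1\le j<k).\tag{9}$$

Apply (9) to $G_1$ with $h=0$. For $1\le j<k$, the fraction of states with exactly $j$ vertices outside $G_1$ is at most $(e\Delta_2)^j(2/\beta_1)^j=2^{-j}$. For $j=k$ it is $O(n2^{-k})$. Hence $\mathbb E|M\setminus G_1|=O(1)$.

Let $\mathcal A$ be the set of states that avoid $G_1$. The chain can leave $\mathcal A$ only from a state consisting of the whole path and a connected $(k-l)$-subset of $G_2$. With probability tending to one, the path has total score at most $2l/a$. By (9), these exit states then have $\pi$-mass at most

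$$e^{2l/a}(2/\beta_2)^l\,\pi(\mathcal A)=e^{-l}\pi(\mathcal A).$$

Started from $\pi$ conditioned on $\mathcal A$, the chain leaves $\mathcal A$ within $N$ steps with probability at most $Ne^{-l}$. For $N\le e^{l/2}$, we conclude that $q\le o(1)+\mathbb E|M\setminus G_1|/k\to0$. □

## Abbreviations

FDR: false discovery rate; KL: Kullback–Leibler divergence; MCMC: Markov chain Monte Carlo.
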